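\documentclass[12pt, a4paper, fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\od}{\overline{d}}
\newcommand{\ud}{\underline{d}}
\newcommand{\os}{\overline{s}}
\newcommand{\oh}{\overline{h}}
\DeclareMathOperator{\Var}{Var}

\title{\vspace{-1cm} Moments and Heavy Tails of the Cost of Stochastic Model Predictive Control for Networked Systems with Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed-loop cost of the stochastic Model Predictive Controller of Palmisano, Steinberger and Horn has a finite mean. It is investigated which higher moments can be bounded independently of plant and horizon, assuming that measurement and acknowledgment delays are independent of the actuation delays and that acknowledgments take at least one step. For every such network, an exponent $\gamma>1$ is given for which the $\gamma$th moment of the cost is at most that of the cost predicted by a buffered deterministic controller. In terms of the round trip time and the smallest delay probability, $\gamma-1$ is optimal up to a constant factor.

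No exponent above $3/2$ is possible if the Markov chain of actuation delays is irreducible and the delay can always grow to its bound. For i.i.d.\ delays with two consecutive values, the optimal exponent is determined exactly in two cases: for equally likely values, where it is $3/2$, and for the values $0$ and $1$ with one-step acknowledgments. In the second case, with undelayed measurements, every higher moment is infinite for some open-loop stable plant with an unbounded constraint set.
\end{abstract}

\section{Introduction}
If a Model Predictive Controller (MPC) reaches its actuator through a network, it cannot know which of its packets will be applied. A buffer removes this uncertainty at the price of always waiting for the maximal delay; see, e.g., \cite{Varutti}. Alternatively, the delays can be included in the prediction and the expected cost can be minimized. This is done in \cite{Rosenthal} for unconstrained plants with unreliable acknowledgments.

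The MPC of Palmisano, Steinberger and Horn \cite{PSH} also satisfies hard constraints. Its state converges to zero with probability one, which is proved by showing that the closed-loop cost has a finite mean. Simulations in \cite{PSH} indicate a large gain over the buffered controller when the network is fast and a small loss when it is slow. The mean, however, says little about how often the loss is large.

Guarantees for other stochastic MPC schemes also typically concern expected costs or second moments of the state; see \cite{Chatterjee}, \cite{Mishra} or \cite{Shin}. In \cite{Trodden}, it is shown that guarantees based on the expected dynamics can be misleading for the realized feasibility under input losses. Heavy-tailed disturbances acting on an MPC are treated in \cite{Ye}.

It is well known that multiplicative randomness produces power-law tails even if the noise is bounded \cite{Kesten}, \cite{Goldie}. This has been studied for Kalman filtering with packet losses in \cite{Mo} and \cite{Pezzutto} and for scalar feedback loops in \cite{Smith}. In these works, the tail exponent is a property of a given system.

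\subsubsection*{Main Contribution}
In this work, the worst case over all plants, constraints and horizons is considered, so that the exponent is a property of the network alone. It is shown that $(i)$ the first-moment guarantee of \cite{PSH} always extends to an exponent larger than one, $(ii)$ the size of this improvement is optimal up to a constant factor in terms of two network parameters, $(iii)$ the exponent cannot exceed $3/2$ under a mild condition on the delays and $(iv)$ the optimal exponent can be computed exactly for two classes of i.i.d.\ delays. The assumptions are given in Section~\ref{sec_loop} and Theorem~\ref{th_1}. To our knowledge, no plant-independent bound beyond the mean, and no limit on such bounds, was known for this controller. The delay model used by the controller is correct throughout.

The mechanism is as follows. Revising an input that has already been transmitted is a bet, because the revision is only applied if the new packet arrives in time. An optimal bet on a quadratic cost multiplies the square root of that cost by a random factor $m$ with $\E\{m^2\}=\E\{m\}$. This factor is familiar from mean--variance portfolio selection \cite{LiNg}, \cite{ZhouLi}. The exponent $3/2$ comes from the identity
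\begin{align}
m^3=1+3(m^2-m)+(m-1)^3. \label{eq_cubic}
\end{align}
The main work consists in showing that no plant can do worse than such bets and that time-invariant plants can force the MPC to place them.

\subsubsection*{Notation}
$[a,b]$ denotes a range of integers when used for indices, and $a_+=\max(a,0)$. Inequalities between vectors are element-wise. $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to square-summable sequences. A realization of the delays is \emph{compatible} with some information if it has positive conditional probability on every finite time interval.

\section{Considered Feedback Loop}\label{sec_loop}
The setup is that of \cite{PSH}. The plant and its constraints are
\begin{align}
x_{k+1}=Ax_k+Bu_k,\qquad M_xx_k\le n_x,\qquad M_uu_k\le n_u\qquad \forall k\in\mathbb{N}_0,\label{eq_plant}
\end{align}
where $(A,B)$ is stabilizable and $x_0$ is deterministic. The origin is an inner point of both constraint sets, which need not be bounded.

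\subsection{Network Model}
The age of the newest controller packet at the actuator is $D_k\in[\ud,\od]$ with $0\le\ud<\od$. The ages of the newest measurement and of the newest acknowledgment at the controller are $H_k\in[\underline{h},\oh]$ and $S_k\in[\underline{s},\os]$. Each age increases by at most one per step. The process $\mathbf{D}$ is a homogeneous Markov chain with a positive initial distribution, transition probabilities $\Phi$ and $i$-step transition probabilities $\Phi_i$. A \emph{network} is a distribution of $(\mathbf D,\mathbf H,\mathbf S)$ of this kind.

Two assumptions are made throughout. First, $(\mathbf H,\mathbf S)$ is independent of $\mathbf D$, which is implicit in the probabilities computed in \cite{PSH}. Second, $\underline{s}\ge1$.

\subsection{Transmitted Data Packets}
The packet sent at time $k$ consists of $\tilde u_k^{(d)}$, $d\in[\ud,\od]$, and the actuator applies $u_k=\tilde u_{k-D_k}^{(D_k)}$. Packets are zero before the time $K_h\le\oh$ at which the first measurement arrives, including all negative times.

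The information set $\I_k$ of the controller consists of the observed values of $\mathbf H$ and $\mathbf S$, the states $x_t$ with $t\le k-H_k$ and the acknowledgments $\check D_t=\min(D_t,t+1)$ with $t\le k-S_k$. The truncation expresses that ages cannot be observed before the first packet arrives. The results involve the two parameters
\begin{align*}
\omega=\od+\os-1,\qquad \phi=\text{smallest non-zero value of }\Pb[\check D_t=d\,|\,\check D_0,\dots,\check D_{t-1}].
\end{align*}
For $t\ge\od$, these probabilities are entries of $\Phi$, so $\phi>0$.

\section{Model Predictive Controller}
The closed-loop cost is $J=\sum_{t\ge0}(x_t^TQx_t+u_t^TRu_t)$ with $R\succ0$, $Q=C^TC$ and $(A,C)$ detectable. Let $x^TPx$ and $u=-Lx$ be the optimal cost and control law of the Linear Quadratic Regulator (LQR), and let
\begin{align*}
W=R+B^TPB,\qquad T_l=LA^{l-1}B,\qquad \eta=\min(\oh,\os-1).
\end{align*}
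For a horizon $N\ge\od+1$ and $k\ge K_h$, a decision $\hat u_k=(\hat u_k^{(i)})_{\ud\le i\le N-1}$ defines a \emph{plan} with states $x_{t|k}$ and inputs
\begin{align}
u_{t|k}=\begin{cases}
\tilde u_{t-D_t}^{(D_t)}& t-D_t<k\\
\hat u_k^{(t-k)}& k+D_t\le t<k+N\\
-Lx_{t|k}+\sum_{j=t-N+1-\eta}^{k+\od-1}T_{t-j}\big(u_{j|k}-\E\{u_{j|k}|\I_k\}\big)& t\ge k+N.
\end{cases}\label{eq_plan}
\end{align}
The last case is Definition~1 of \cite{PSH}, up to terms that vanish because $Bu_j$ is already known. A plan is \emph{feasible} if it satisfies the constraints for all $t\ge k$ and all realizations compatible with $\I_k$. By Definition~2 of \cite{PSH}, this must remain true if the expectations in \eqref{eq_plan} are taken, separately for each $t$, with any other distribution on these realizations. The additional requirement is void if the sum in \eqref{eq_plan} is empty or if $T_l=0$ for $l>N-\od$. One of these holds in all examples below.

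The MPC selects the feasible plan with the smallest expected cost given $\I_k$ and transmits $\tilde u_k^{(d)}=\hat u_k^{(d)}$. Two facts from \cite{PSH} are used:
\begin{enumerate}
\item[(F1)] The feasible decisions form a polyhedron (Theorem~1\,d).
\item[(F2)] For $k>K_h$, the decision $\hat u_k^{(i)}=\hat u_{k-1}^{(i+1)}$ for $i\le N-2$ and $\hat u_k^{(N-1)}=-L\E\{x_{k+N-1|k-1}|\I_k\}$ is feasible (proof of Lemma~2).
\end{enumerate}

\begin{definition}[Buffered Cost]
A buffered plan is a deterministic trajectory that satisfies \eqref{eq_plant} with $u_t=0$ for $t<K_h+\od$ and $u_t=-Lx_t$ for $t\ge K_h+N$. The initial state is admissible if such a plan exists for every $K_h\in[\underline h,\oh]$. The smallest cost of a buffered plan is denoted by $J_B$.
\end{definition}
Thus $J_B$ is the cost predicted at its first step by the deterministic MPC used for comparison in \cite{PSH}. It is random only through $K_h$.

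\begin{definition}[Critical Exponent]
The critical exponent $\gamma^*$ of a network is the supremum of all $\gamma\ge1$ for which a single constant $c$ satisfies $\E\{J^\gamma\}\le c\,\E\{J_B^\gamma\}$ for all plants, constraints, weights, horizons and admissible initial states.
\end{definition}

\begin{definition}[Multiplier]
Let $p\in(0,1)$ and $q=1-p$. A multiplier is a random variable $m$ that takes values $m_1>m_0>0$ with probabilities $p$ and $q$ and satisfies $\E\{m^2\}=\E\{m\}$. Let $g(p)$ be the largest $\gamma$ such that $\E\{m^{2\gamma}\}\le1$ for all multipliers, i.e.\ such that
\begin{align*}
(q+pt^{2\gamma})(q+pt)^{2\gamma}\le(q+pt^2)^{2\gamma}\qquad\forall t>1.
\end{align*}
\end{definition}
By Lemma~\ref{le_mult} below, $g(p)=3/2$ for $p\ge1/2$ and $g(p)<3/2$ otherwise. Numerically, $g(0.1)\approx1.40$ and $g(0.01)\approx1.25$.

\begin{theorem}\label{th_1}
For the feedback loop of Section~\ref{sec_loop}, the MPC has the following properties.
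\begin{enumerate}
\item[a)] For every network, plant, horizon and admissible initial state,
\begin{align}
\E\{J^\gamma\,|\,\mathbf H,\mathbf S\}\le J_B^\gamma\label{eq_bound}
\end{align}
holds with $\gamma=1+1/\big(8\omega^2\ln(e/\phi)\big)$.
\item[b)] For every odd $\omega\ge3$ and all sufficiently small $\phi$, there is a network with these parameters and $\gamma^*\le1+6/\big(\omega^2\ln(1/\phi)\big)$.
\item[c)] If $\Phi$ is irreducible and
\begin{align}
\Phi\big(d,\min(d+1,\od)\big)>0\qquad\forall d\in[\ud,\od],\label{eq_grow}
\end{align}
then $\gamma^*\le3/2$.
\item[d)] Let $\od=\ud+1$ and let the $D_k$ be i.i.d.\ with $\Pb[D_k=\od]=p\in(0,1)$. If $(i)$ $\od=\os=1$ or $(ii)$ $p=1/2$, then $\gamma^*=g(p)$, and \eqref{eq_bound} holds with $\gamma=g(p)$.
\item[e)] In case d)$(i)$ with $\oh=0$, for every $\gamma>g(p)$ there are a plant, a horizon and an admissible initial state with $\E\{J^\gamma\}=\infty$.
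\end{enumerate}
The upper bounds on $\gamma^*$ in b)--d) already hold for plants with nilpotent $A$, $Q\succ0$ and compact constraint sets. In e), $A$ is nilpotent, $Q\succ0$ and the constraints are two half-spaces of the state space.
\end{theorem}
Inequality \eqref{eq_bound} implies $\Pb[J>\lambda J_B]\le\lambda^{-\gamma}$ for all $\lambda>0$, whereas the mean only yields $\lambda^{-1}$. In the setting of e), no bound of order $\lambda^{-\gamma}$ with $\gamma>g(p)$ holds for all plants, even if its constant may depend on the plant.

\section{Proof for Theorem~\ref{th_1}}
Unless stated otherwise, all probabilities are conditional on $\mathbf H$ and $\mathbf S$. By independence, this does not change the expectations used by the controller.

\subsection{Planned Cost}
Let $e_t=u_t+Lx_t$ be the \emph{error} with respect to the LQR. Completing the square shows that every trajectory of finite cost has the cost $x_0^TPx_0+\sum_te_t^TWe_t$. The optimal plan at time $k$ therefore has the cost $\rho_k^2$, where
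\begin{align*}
\rho_k=\|\psi_k\|,\qquad \psi_k=\big(P^{1/2}x_0,\,W^{1/2}e_{0|k},\,W^{1/2}e_{1|k},\dots\big).
\end{align*}
For $k<K_h$, let $\psi_k$ be the corresponding sequence of the optimal buffered plan, so that $\rho_k^2=J_B$.

\begin{lemma}[Re-Optimization]\label{le_proj}
Let $\Pi_{K_h}=0$. For $k>K_h$, let $\Pi_k$ be the projection onto the entries with $t\ge k+N-1$. For every $k\ge K_h$, the sequence $\tilde\psi_k=\psi_{k-1}-\Pi_k\E\{\psi_{k-1}|\I_k\}$ belongs to a feasible plan, and
\begin{subequations}
\begin{align}
&\E\{\langle\psi_k,\psi_k-\tilde\psi_k\rangle|\I_k\}\le0,\label{eq_proj}\\
&\E\{\rho_k^2+\tfrac12(\rho_k-\rho_{k-1})^2|\I_k\}\le\E\{\rho_{k-1}^2|\I_k\}.\label{eq_decrease}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The buffered plan is feasible at $k=K_h$. For $k>K_h$, consider the plan in (F2). It agrees with the previous plan for $t<k+N-1$. For $t\ge k+N-1$, its error is
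\begin{align*}
\sum\nolimits_{j=t-N+1-\eta}^{k+\od-2}T_{t-j}\big(u_{j|k-1}-\E\{u_{j|k-1}|\I_k\}\big)=e_{t|k-1}-\E\{e_{t|k-1}|\I_k\}.
\end{align*}
For $t\ge k+N$, this follows from \eqref{eq_plan} since $u_{k+\od-1|k-1}$ is known. For $t=k+N-1$, it follows by expanding $L(x_{t|k-1}-\E\{x_{t|k-1}|\I_k\})$, since $Bu_{j|k-1}$ is known at time $k$ for $j<k-\eta$ and for $k+\od-1\le j<t$. Hence this plan has the sequence $\tilde\psi_k$.

The sequence of a plan is affine in $\hat u_k$, so \eqref{eq_proj} is the optimality condition on the convex set in (F1). It is equivalent to $\E\{\rho_k^2+\|\psi_k-\tilde\psi_k\|^2|\I_k\}\le\E\{\|\tilde\psi_k\|^2|\I_k\}$. Moreover, $\E\{\|\tilde\psi_k\|^2+\|\tilde\psi_k-\psi_{k-1}\|^2|\I_k\}=\E\{\rho_{k-1}^2|\I_k\}$. Adding these relations and using $(\rho_k-\rho_{k-1})^2\le2\|\psi_k-\tilde\psi_k\|^2+2\|\tilde\psi_k-\psi_{k-1}\|^2$ yields \eqref{eq_decrease}.
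\end{proof}

The next two lemmas are proved in Appendix~\ref{app_ineq}.

\begin{lemma}[Multipliers]\label{le_mult}
\begin{enumerate}
\item[(i)] $1\le g(p)\le3/2$, and $g(p)=3/2$ if and only if $p\ge1/2$. If $\gamma>3/2$, then $\E\{m^{2\gamma}\}>1$ whenever $m_1/m_0$ is close enough to one.
\item[(ii)] If $X$ takes values $X_1\ge X_0\ge0$ with probabilities $p$ and $q$ and $\E\{X^2\}\le\rho\,\E\{X\}$ with $\rho\ge0$, then $\E\{X^{2g(p)}\}\le\rho^{2g(p)}$.
\item[(iii)] Let $\ell$ be the indicator of $m=m_1$ and $\alpha=(1-m_0)/(m_1-m_0)$. Then $\alpha\in(p,1)$, $\alpha\to p$ as $m_1/m_0\to1$, and $m=1+(\alpha-p)(\ell-\alpha)/\E\{(\ell-\alpha)^2\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Variance Inequality]\label{le_var}
Let $X\ge0$ take each of its values with probability at least $\phi$, let $\lambda>0$ and $2\le r\le2+\ln(1+\lambda)/\ln(e/\phi)$. Then $\E\{X^r\}\le(\E\{X^2\}+\lambda\Var X)^{r/2}$.
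\end{lemma}

\subsection{Moment Bounds}
Let $\G_k\subseteq\I_k$ be the information given by $\check D_t$, $t\le k-\os$. The cost incurred up to time $k-\os$ is determined by $\G_k$ and is at most $\rho_k^2$. By monotone convergence, \eqref{eq_bound} therefore follows once
\begin{align}
\E\big\{(\E\{\rho_k^2|\mathcal F_k\})^\gamma\big\}\le J_B^\gamma\qquad\forall k\ge K_h\label{eq_suff}
\end{align}
is shown for some information $\mathcal F_k\supseteq\G_k$.

\subsubsection{Arbitrary Networks}
The value $\rho_k$ depends only on $\check D_t$ with $t\le k+\od-1$, so it is determined by $\G_{k+\omega}$. With $\delta_k=\rho_k-\rho_{k-1}$, define $U_k$ and $X\ge0$ by
\begin{align*}
U_k=\E\Big\{\rho_k^2+\sum_{i=0}^{\omega-1}\frac{\omega-i}{2\omega}\delta_{k-i}^2\Big|\G_k\Big\},\qquad
X^2=\E\Big\{\rho_k^2+\sum_{i=0}^{\omega-1}\frac{\omega-1-i}{2\omega}\delta_{k-i}^2\Big|\G_{k+1}\Big\},
\end{align*}
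and let $\Sigma=\sum_{i=0}^{\omega-1}\E\{\delta_{k-i}^2|\G_k\}$. Then $U_{K_h-1}=J_B$, $U_{k+1}\le X^2$ by \eqref{eq_decrease}, and $U_k=\E\{X^2|\G_k\}+\Sigma/(2\omega)$.

Since $\rho_{k-\omega}$ is determined by $\G_k$, the triangle inequality for the conditional $L^2$ norm gives
\begin{align*}
\Var(X|\G_k)\le\E\{(X-\rho_{k-\omega})^2|\G_k\}\le\E\{(\rho_k-\rho_{k-\omega})^2|\G_k\}+\tfrac12\Sigma\le(\omega+\tfrac12)\Sigma.
\end{align*}
Hence $U_k\ge\E\{X^2|\G_k\}+\lambda\Var(X|\G_k)$ with $\lambda=1/(2\omega^2+\omega)$. Given $\G_k$, $X$ is a function of one further acknowledgment, so Lemma~\ref{le_var} applies. As $\ln(1+\lambda)\ge\lambda/(1+\lambda)\ge1/(4\omega^2)$, it yields $\E\{U_{k+1}^\gamma|\G_k\}\le U_k^\gamma$ for the exponent in a). This implies \eqref{eq_suff} with $\mathcal F_k=\G_k$ and proves a).

\subsubsection{One-Step Delays and Acknowledgments}
In case d)$(i)$, the sum in \eqref{eq_plan} is empty. Thus $\tilde\psi_k=\psi_{k-1}$, and this sequence is known at time $k$. By \eqref{eq_proj} and the Cauchy--Schwarz inequality, $\E\{\rho_k^2|\I_k\}\le\rho_{k-1}\E\{\rho_k|\I_k\}$.

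Given $\I_k$, $\rho_k$ takes a value $X_d$ for $D_k=d\in\{0,1\}$. Replacing $\hat u_k^{(0)}$ with $\tilde u_{k-1}^{(1)}$ gives a feasible plan whose cost is $X_1^2$ for both delays. Optimality therefore implies $X_1\ge X_0$. By Lemma~\ref{le_mult}$(ii)$, $\rho_k^{2g(p)}$ does not increase in expectation. By Jensen's inequality, \eqref{eq_suff} holds with $\gamma=g(p)$.

\subsubsection{Equally Likely Delays}
In case d)$(ii)$, let $\xi_j=\pm1$ indicate the value of $D_{j+\ud}$. An acknowledgment reveals such a sign. Two consecutive states reveal it if the two candidate inputs have different images under $B$, and they reveal nothing otherwise. Hence the set of signs revealed at time $k$ is determined by $\I_{k-1}$, and the unknown signs remain independent and symmetric.

By \eqref{eq_plan}, the difference of two plans at time $k$ depends on the unknown delays only through $\xi_k$. Lemma~\ref{le_proj} and induction yield
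\begin{align*}
\psi_k=\bar\psi_k+\sum\nolimits_{j\in\mathcal P_k}\sigma_j\xi_j.
\end{align*}
Here $\bar\psi_k=\E\{\psi_k|\I_k\}$, the sequence $\sigma_j$ is known at time $j$, and $\mathcal P_k\subseteq[K_h,k]$ indexes the unknown signs. Let
\begin{align*}
F_k=\E\Big\{\Big|\|\bar\psi_k\|+\sum\nolimits_{j\in\mathcal P_k}\|\sigma_j\|\xi_j\Big|^3\,\Big|\,\I_k\Big\}\ge\big(\E\{\rho_k^2|\I_k\}\big)^{3/2},\qquad F_{K_h-1}=J_B^{3/2}.
\end{align*}
It suffices to show that $F_k$ does not increase in expectation.

For a bounded symmetric $Z$, the even function $\Psi(t)=\E\{|t+Z|^3\}$ increases on $t\ge0$, $\Psi(t^{1/2})$ is convex and $\Psi(t^{1/3})$ is concave. Indeed, for $Z=\pm z$, $\Psi(t)$ equals $z^3+3zt^2$ for $0\le t\le z$ and $t^3+3tz^2$ for $t\ge z$. Thus $\Psi'(t)/t$ is non-decreasing and $\Psi'(t)/t^2$ is non-increasing, and these properties are preserved by averaging over $z$. The step from $k-1$ to $k$ consists of three kinds of changes. In each, $\bar\psi$ is the current mean and $Z$ is the sum of $\|\sigma_j\|\xi_j$ over the unknown signs not involved in the change.

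$(i)$ A sign $\xi_j$ is revealed and the mean becomes $\bar\psi\pm\sigma_j$. Convexity of $\Psi(t^{1/2})$ and $|\langle\bar\psi,\sigma_j\rangle|\le\|\bar\psi\|\|\sigma_j\|$ give $\sum_\pm\Psi(\|\bar\psi\pm\sigma_j\|)\le\sum_\pm\Psi(\|\bar\psi\|\pm\|\sigma_j\|)$, as required.

$(ii)$ The mean becomes $\bar\psi-\Pi_k\bar\psi$, which does not increase its norm.

$(iii)$ The mean becomes $\bar\psi_k$ and $\sigma_k\xi_k$ is added. By \eqref{eq_proj}, $X=\big|\|\bar\psi_k\|+\|\sigma_k\|\xi_k\big|$ satisfies $\E\{X^2\}\le\|\bar\psi\|\|\bar\psi_k\|\le\|\bar\psi\|\E\{X\}$. Lemma~\ref{le_mult} gives $\E\{X^3\}\le\|\bar\psi\|^3$, and concavity of $\Psi(t^{1/3})$ gives $\E\{\Psi(X)\}\le\Psi(\|\bar\psi\|)$.

Hence \eqref{eq_suff} holds with $\mathcal F_k=\I_k$ and $\gamma=3/2$.

\subsection{Plants that Place Bets}
The following inverse optimality argument, proved in Appendix~\ref{app_real}, allows the errors $e_t$ and their weight to be designed directly.

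\begin{lemma}[Choice of Weights]\label{le_real}
Let $A-BL$ be Schur stable, $W\succ0$ and $\epsilon>0$, and let $x_0$ be given. After appending an initially zero copy of $(x_{k-1},u_{k-1})$ to the state, there are $Q\succ0$ and $R\succ0$ such that $L$ is the LQR gain, $R+B^TPB=W$ and $x_0^TPx_0\le\epsilon$.
\end{lemma}

\begin{definition}[Betting Process]
Let $\K$ be a finite set of times larger than $\od+\oh+\os$ and let $\alpha_k\in(0,1)$ for $k\in\K$. Let $\ell_k$ be the indicator of $D_{k+\od-1}=\od$, and let $\A_k$ denote the acknowledgments available at time $k$. Starting from $y_0=1$, set $y_k=y_{k-1}$ for $k\notin\K$ and
\begin{align}
y_k=y_{k-1}+(\ell_k-\alpha_k)c_k,\qquad c_k=\frac{\big(\E\{y_{k-1}(\alpha_k-\ell_k)|\A_k\}\big)_+}{\E\{(\ell_k-\alpha_k)^2|\A_k\}}\qquad\forall k\in\K.\label{eq_bet}
\end{align}
Denote the final value by $y$. A realization is regular if, for every $k\in\K$, $y_k$ is positive on all realizations compatible with its $\A_k$.
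\end{definition}
The stake $c_k$ minimizes $\E\{y_k^2|\A_k\}$ over $c_k\ge0$. The bet is \emph{lost} if $\ell_k=1$, i.e.\ if no packet sent at time $k$ or later arrives before time $k+\od$.

\begin{lemma}[Realized Bets]\label{le_bets}
Let \eqref{eq_grow} hold. Assume that $H_k\ge S_k-1$ for all $k$ or that the elements of $\K$ are at least $\od+\os$ apart. Then, for $\epsilon>0$, there are plants with nilpotent $A$, $Q\succ0$, compact constraint sets and an admissible $x_0$ such that $J_B\le1+\epsilon$ and $\liminf_{\epsilon\to0}J\ge y^2$ on every regular realization.
\end{lemma}
\begin{proof}
\emph{Plant.} Let $t_j=j+\od-1$, $t_*=\max\K+\od$ and $N=t_*+\od+1$. The input consists of scalars $w_t$ and $c_t^j,v_t^j$ for $j\in\K$. The state stores the last $t_*+N+1$ inputs, which are initially zero. Choose $L$ such that $e_t$ is $u_t$ with $w_t$ replaced by $w_t-\sum_jv^j_{t-t_*+t_j}$. Then $A$ and $A-BL$ are nilpotent, and $T_l=0$ for $l>t_*$. The matrix $W$ is diagonal, with weight $1$ on the modified component and $\epsilon$ on all others. The inputs $u_0,\dots,u_{t_*+N}$ are required to satisfy the following conditions:
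\begin{enumerate}
\item[$(a)$] $c_t^j$ has the same value $c_j$ for all $t\in[j+\od,j+N-1]$;
\item[$(b)$] $v_j:=v^j_{t_j}$ satisfies $0\le v_j\le c_j$;
\item[$(c)$] $w_{t_*}=1+\sum_j(1-\alpha_j)c_j$, and all entries not mentioned so far are zero.
\end{enumerate}
These conditions are linear inequalities $Mz\le b$ in the vector $z$ of stored inputs at time $t_*+N+1$. Append a shift register, initialized with a unit vector, whose output $\chi_t$ is one at this time and zero otherwise. Impose the time-invariant state constraint $Mz\le\chi b+(1-\chi)K\mathbf 1$, apply Lemma~\ref{le_real}, and bound all entries of state and input by $K$ in absolute value. For $K>0$, the origin is an inner point.

Without the bounds involving $K$, all optimal inputs after time $t_*+N$ are zero, so only finitely many plans occur. A sufficiently large $K$ therefore does not change any optimal plan, and these bounds are ignored below. Setting $w_{t_*}=1$ and all other inputs to zero is a buffered plan, so $x_0$ is admissible and $J_B\le1+\epsilon$. Up to the constant $x_0^TPx_0$, the cost is
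\begin{align}
\hat y^2+\epsilon\sum\nolimits_j\big(v_j^2+(N-\od)c_j^2\big),\qquad \hat y=1+\sum\nolimits_j\big((1-\alpha_j)c_j-v_j\big).\label{eq_betcost}
\end{align}

\emph{Available decisions at time $k\le t_*$.} For $j>k$, the entry $c^j_{j+N-1}$ lies beyond the horizon and is zero, so $c_j=v_j=0$. For $j\le k$, this entry is a decision variable that is applied for all delays, so $c_j$ is the same on all compatible realizations. By \eqref{eq_grow}, one of them has $D_{k+\od-1}=\od$. On it, the plans at times $k$ and $k-1$ agree up to time $k+\od-1$. Hence $c_j$ cannot be changed for $j<k$.

The MPC can thus only choose a new stake $c_k\ge0$, if $k\in\K$, and the transmitted values of those $v_j$ that have not yet been applied, within $[0,c_j]$. If it always transmits $v_j=c_j$, then the applied value is $(1-\ell_j)c_j$, and $\hat y=1+\sum_{j\le k}(\ell_j-\alpha_j)c_j$.

\emph{Optimal decisions.} At times $k\in\K$, the received states are determined by $\A_k$. This is immediate if $H_k\ge S_k-1$. Otherwise, it holds because all earlier $t_j$ have been acknowledged. With $v_j=c_j$ transmitted for all $j$, minimizing the expectation of \eqref{eq_betcost} over $c_k\ge0$ gives \eqref{eq_bet}, with a term of order $\epsilon$ added to the denominator.

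On a regular realization and for small $\epsilon$, continuity gives $\hat y>\epsilon\max_jc_j$ on all compatible realizations. The derivative of the expected cost with respect to each transmitted $v_j$ is then non-positive. By convexity, the decision just described is optimal, also at times $k\notin\K$. Induction over $k$ gives $\hat y\to y$ as $\epsilon\to0$, and $J\ge\hat y^2$.
\end{proof}

By Fatou's lemma, $\gamma^*\le\gamma$ follows if the expectation of $y^{2\gamma}$ over regular realizations, now also averaged over $\mathbf H$ and $\mathbf S$, can be made arbitrarily large.

\subsection{Upper Bounds on the Critical Exponent}
\subsubsection{Isolated Bets}
Let the times in $\K$ be at least $\od+\os$ apart. Then $y_{k-1}$ is known from $\A_k$, and
\begin{align*}
p_k:=\Pb[\ell_k=1|\A_k]=\Phi_{S_k+\od-1}(D_{k-S_k},\od).
\end{align*}
Take a multiplier $m$ for a probability $p$, and set $\alpha_k=\alpha$ from Lemma~\ref{le_mult}$(iii)$. As long as $y_{k-1}>0$, \eqref{eq_bet} gives $y_k=m_{\ell_k}y_{k-1}$ if $p_k=p$ and $y_k=y_{k-1}$ if $p_k\ge\alpha$.

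In the setting of d), $p_k=p$ always holds and all realizations are regular. For $\gamma>g(p)$, choose $m$ with $\Lambda=\E\{m^{2\gamma}\}>1$. Then $\E\{y^{2\gamma}\}=\Lambda^{|\K|}$ is unbounded. Hence $\gamma^*\le g(p)$, which completes the proof for d).

For c), let $\gamma>3/2$. Choose a sequence of times along which the unconditional distribution of $S_k$ converges, and let $\mathcal S$ be the support of the limit. Let $p$ be the smallest of the values $\Phi_{s+\od-1}(d,\od)$ with $s\in\mathcal S$ and $d\in[\ud,\od]$, attained at $(s^*,d^*)$. Then $p>0$ by \eqref{eq_grow}. Also $p<1$, since the stationary distribution is not concentrated at $\od$. By Lemma~\ref{le_mult}, there is a multiplier with $\Lambda=\E\{m^{2\gamma}\}>1$ whose $\alpha$ is smaller than all other of these values.

The chain is irreducible and aperiodic, so there is $\delta>0$ with $\Phi_i(d,d^*)\ge\delta$ for all $d$ and all large $i$. Let $\K$ consist of $n$ late and widely spaced times of the sequence. If $S_k\in\mathcal S$ for all $k\in\K$, all realizations are regular and no bet decreases $\E\{y_k^{2\gamma}\}$. Each bet with $S_k=s^*$ increases it by a factor of at least $1+\delta(\Lambda-1)$.

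Let $\sigma>0$ be the limiting probability of $s^*$. The fraction of $k\in\K$ with $S_k=s^*$ lies between $0$ and $1$, and its mean is close to $\sigma$. Thus, for late enough times and with probability at least $\sigma/4$, this fraction is at least $\sigma/2$ and all $S_k$ lie in $\mathcal S$. The averaged moment is then at least $\frac\sigma4(1+\delta(\Lambda-1))^{n\sigma/2}$, which proves c).

\subsubsection{Overlapping Bets}
For b), let $\omega=2s-1$ with $s\ge2$, and let $\ud=0$, $\od=s$, $S_k=s$ and $H_k=s-1$. The initial distribution is uniform and
\begin{align*}
\Phi(d,d+1)=\phi,\quad\Phi(d,0)=1-\phi\quad\forall d<s,\qquad \Phi(s,s)=1-\phi,\quad\Phi(s,0)=\phi.
\end{align*}
Before the first packet arrives, the conditional probabilities of $\check D_t$, $t\ge1$, are averages of $\phi$ and $1-\phi$. Hence $\phi$ is the parameter of Section~\ref{sec_loop} if it is small. Below, $o(1)$ refers to $\phi\to0$, and $\theta=\phi^s$. The stationary probability of the age $0$ is $1-o(1)$.

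The set $\K$ consists of widely spaced \emph{rounds} of $s$ consecutive times. Shift the time so that a round consists of $k=1,\dots,s$. Its initial value of $y$ is known from the acknowledgments and can be normalized to one, since \eqref{eq_bet} is homogeneous. For a small $b>0$, choose
\begin{align*}
\alpha_k=\beta_k\sqrt\theta,\qquad\beta_k=b\sum\nolimits_{j=1}^k(s-k+j).
\end{align*}

\emph{Stakes while only the age $0$ has been acknowledged.} Given $D_{k-s}=0$, the bet at time $j\le k$ is lost, to leading order, exactly if the age starts to climb at one of the times $k-s+1,\dots,j$ and then stays at $s$. Therefore $\Pb[\ell_j=1|\A_k]$ and $\Pb[\ell_j=\ell_k=1|\A_k]$ both equal $(s-k+j+o(1))\theta$. Inserting this in \eqref{eq_bet} gives $c_k=(b_k+o(1))/\sqrt\theta$, where
\begin{align*}
b_k=\frac{\big(\beta_k(1-\sum_{j<k}\beta_jb_j)-\sum_{j<k}(s-k+j)b_j\big)_+}{s+\beta_k^2}=b+O(b^3)
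\end{align*}
by induction. If all bets are won, the round multiplies $y$ by $Y+o(1)$, where
\begin{align*}
Y=1-\sum\nolimits_k\beta_kb_k=1-\tfrac12b^2(\Gamma+s^2)+O(b^4),\qquad\Gamma=\sum\nolimits_{j,k=1}^s(s-|j-k|)=\tfrac13(2s^3+s).
\end{align*}

\emph{Delay patterns.} On the time interval $[1-s,2s-1]$, consider the pattern with constant age $0$. For each $\tau\in[2-s,s]$, also consider the pattern in which the age is $0$ before $\tau$, equals $1$ at $\tau$, climbs to $s$ and stays there. Given $D_{1-s}=0$, their probabilities are $1-o(1)$ and $(1-o(1))\theta$. In pattern $\tau$, the stakes at times $k<\tau+s$ are those computed above, and they are lost for $k\ge\tau$.

At times $k\ge\tau+s$, the stake is zero. To see this, let $V=\sum_{j<k}c_j\ell_j$. Since $\Pb[\ell_k=1|\ell_j=1,\A_k]\ge(1-\phi)^s$ and $0<y_{k-1}\le1+V$,
\begin{align*}
\E\{y_{k-1}(\alpha_k-\ell_k)|\A_k\}\le\alpha_k-\big((1-\phi)^s-\alpha_k\big)\E\{V|\A_k\}.
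\end{align*}
The climb has been acknowledged, so the bet at time $\tau+s-1$ is lost with conditional probability at least $\phi^{s-1}(1-\phi)^s$. Thus $\E\{V|\A_k\}$ is at least of order $\sqrt\theta/\phi$, while $\alpha_k$ is of order $\sqrt\theta$, and the right-hand side is negative for small $\phi$. In particular, $y_k\ge Y+o(1)>0$ on all compatible realizations. Hence realizations that follow one of these patterns in every round are regular.

\emph{Moment.} Let $n_\tau$ be the number of $k\in[1,s]$ with $\tau\le k<\tau+s$. Counting pairs gives $\sum_\tau n_\tau^2=\Gamma$. Pattern $\tau$ multiplies $y$ by $(n_\tau b+O(b^3)+o(1))/\sqrt\theta$. For $\gamma=1+3/(2s^2\ln(1/\phi))$, one has $\theta^{1-\gamma}=e^{3/(2s)}$. As $\phi\to0$, the contribution of the patterns to the expected $2\gamma$th power of the factor of one round therefore tends to
\begin{align*}
Y^2+e^{3/(2s)}\big(b^2\Gamma+O(b^4)\big)=1+b^2\big((e^{3/(2s)}-1)\Gamma-s^2\big)+O(b^4).
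\end{align*}
This exceeds one for small $b$, since $\Gamma>2s^3/3$. Fix $b$, then a small $\phi$, and then a spacing of the rounds such that $D_{1-s}=0$ has a conditional probability close to one given all earlier rounds. The moment then grows exponentially with the number of rounds. Since $\omega<2s$, this proves b).

\subsection{A Single Plant with an Infinite Moment}\label{sec_single}
The plants in Lemma~\ref{le_bets} stop betting at a fixed time. For e), the cost at stake is instead spread over a long horizon, so that only a small fraction of it is paid in each step.

\subsubsection{Construction}
Let $\gamma>g(p)$. Choose a multiplier $m$ and an integer $\nu>3$ such that $\hat m=(1-3/\nu)m$ satisfies $\Lambda=\E\{\hat m^{2\gamma}\}>1$. Let $N=\nu+1$, let $\alpha$ be as in Lemma~\ref{le_mult}$(iii)$, and let
\begin{align*}
\zeta=1-\frac{m_0}{m_1},\qquad\beta=\Big(1-\frac2\nu\Big)\frac{m_1}{m_1-m_0}.
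\end{align*}
The input is $(u_t^1,u_t^2,v_t)$, and the error is $e_t=(f_t,z_t,v_t)$ with
\begin{align*}
f_t=u_t^1-\sum\nolimits_{l=1}^\nu v_{t-l}+\chi_t,\qquad z_t=u_t^2-\zeta v_{t-1}+\chi_t/\beta.
\end{align*}
The state is $(\chi_t,e_{t-1},\dots,e_{t-\nu-2})$ with $\chi_{t+1}=0$. Initially, $\chi_0=Y_0$ and the stored errors are zero. Both $A$ and $A-BL$ are nilpotent. Lemma~\ref{le_real} is applied with $W=\operatorname{diag}(1/\nu,\epsilon,\epsilon)$. Two state constraints impose, for all $t$,
\begin{subequations}
\begin{align}
&(1-\zeta)v_t-z_{t+1}\le1,\label{eq_C1}\\
&\beta z_t+(1-\alpha)z_{t+1}-\frac1\nu\sum\nolimits_{i=1}^\nu f_{t+i}-K(v_t+f_{t+\nu+1}+v_{t+\nu+1})\le1.\label{eq_C2}
\end{align}
\end{subequations}
The constants are chosen in the following order: $\epsilon$ small, then a threshold $Y_*$, then $K$ and $Y_0$ large.

\subsubsection{Closed Loop}
\begin{lemma}[Multiplicative Growth]\label{le_growth}
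The initial state is admissible. There are a constant $c>0$ and random variables $Y_k$, starting at $Y_0$, such that $\min(Y_0,\dots,Y_k)\ge Y_*$ implies $Y_{k+1}\ge\hat m_{D_k}Y_k$ and $e_k^TWe_k\ge cY_k^2$.
\end{lemma}
\begin{proof}
The following statement is maintained by induction. If $D_k=1$, then $e_k=(\varphi_k,Y_k/\beta,0)$ with $\varphi_k\ge Y_k$. All earlier errors are non-negative, $z_t\le Y_t/\beta$ for $0\le t<k$, and $(1-\zeta)v_{k-1}-1\le Y_k/\beta$. This holds at $k=0$ with $\varphi_0=Y_0$.

A plan has a \emph{prompt} branch, $D_k=0$, and a \emph{late} branch, $D_k=1$. The errors $e_k,\dots,e_{k+\nu}$ of the prompt branch can be used as decision variables, and all later errors are zero. Let $v$ be the prompt value of $v_k$. After time $k$, the late branch differs only in that $f_{k+1},\dots,f_{k+\nu}$ are larger by $v$ and $z_{k+1}$ is larger by $\zeta v$.

\emph{Relaxed problem.} Keep only \eqref{eq_C1} for $t\in\{k-1,k\}$ in the prompt branch and \eqref{eq_C2} for $t=k$ in the late branch. Then the prompt value of $z_k$ is $((1-\zeta)v_{k-1}-1)_+$. By symmetry and strict convexity, the late values of $f_{k+1},\dots,f_{k+\nu}$ equal a common value $\bar f$. Let $a$ be the late value of $z_{k+1}$. All other decision variables are zero, and it remains to solve
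\begin{align*}
&\min\ p\bar f^2+q(\bar f-v)^2+\epsilon\big(pa^2+q(a-\zeta v)^2+qv^2\big)\\
&\text{s.t.}\quad a\ge v-1,\qquad\bar f\ge Y_k+(1-\alpha)a-1.
\end{align*}
With both constraints treated as equalities, the minimizer is affine in $Y_k$. For $\epsilon=0$, the slopes of $\bar f$, $v$ and $a$ are $m_1$, $m_1-m_0$ and $m_1-m_0$. Indeed, the stationarity condition for these slopes reads $pm_1(m_1-1)+qm_0(m_0-1)=0$.

Let $\varphi^{(d)}$ and $Y^{(d)}$ be the values of $f_{k+1}$ and $\beta z_{k+1}$ in the branch $D_k=d$. As $\epsilon\to0$, their slopes tend to $m_d$ and $(1-2/\nu)m_d$. For small $\epsilon$, large $Y_*$ and $Y_k\ge Y_*$, it follows that
\begin{align}
\hat m_dY_k\le Y^{(d)}\le(1-1/\nu)\varphi^{(d)}\le2m_1Y_k,\qquad v\ge\tfrac12(m_1-m_0)Y_k.\label{eq_slopes}
\end{align}
The Lagrange multipliers $\lambda_2=2(p\varphi^{(1)}+q\varphi^{(0)})$ and $\lambda_1=(1-\alpha)\lambda_2+2\epsilon(pY^{(1)}+qY^{(0)})/\beta$ are then positive. Hence this point solves the relaxed problem. It does not depend on $K$, and all its errors are non-negative.

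\emph{Omitted constraints.} Constraints that involve only past errors were satisfied by the previous plan. In the late branch, \eqref{eq_C1} holds for $t=k-1$ by the induction statement. In all its other omitted instances, $v_t=0$. Constraint \eqref{eq_C2} holds for $t=k+1$ by \eqref{eq_slopes}, and for $t\ge k+2$ because $z_t=z_{t+1}=0$.

It remains to check \eqref{eq_C2} for $t\in[k-\nu-1,k-1]$ in both branches and for $t=k$ in the prompt branch. In each case, the bracket multiplied by $K$ contains one of $v$, $\varphi_k$ and $\varphi^{(d)}$, so it is at least a fixed positive multiple of $Y_k$. Since $Y_{j+1}\ge\hat m_0Y_j$ for $j<k$, both $z_t$ and $z_{t+1}$ are at most a fixed multiple of $Y_k$. A sufficiently large $K$, independent of $k$ and $Y_0$, therefore ensures \eqref{eq_C2}.

Hence the relaxed solution is the plan of the MPC. At $k=0$, its late branch is a buffered plan, so $x_0$ is admissible. The induction statement holds at time $k+1$ with $Y_{k+1}=Y^{(D_k)}$ and $\varphi_{k+1}=\varphi^{(D_k)}$; for $D_k=0$, its last part is the equality $a=v-1$. Finally, $f_k\ge Y_k$ in the late branch and $v_k=v$ in the prompt branch, which gives the bound on $e_k^TWe_k$.
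\end{proof}

\subsubsection{Moment}
The last step is the exponential change of measure used for random products, cf.\ \cite{Goldie}. Let $Z_k=\prod_{j<k}\hat m_{D_j}$. Let $\tilde\Pb$ be the distribution under which the $D_j$ are i.i.d.\ with $\tilde\Pb[D_j=1]=p\hat m_1^{2\gamma}/\Lambda$. By Lemma~\ref{le_growth},
\begin{align*}
\E\{J^\gamma\}\ge c^\gamma Y_0^{2\gamma}\Lambda^k\,\tilde\Pb\big[\inf\nolimits_jZ_j\ge Y_*/Y_0\big]\qquad\forall k.
\end{align*}
The mean of $\ln\hat m$ under $\tilde\Pb$ is the derivative of the convex function $r\mapsto\ln\E\{\hat m^r\}$ at $r=2\gamma$. It is therefore at least $\ln\Lambda/(2\gamma)>0$. By the strong law of large numbers, $\inf_jZ_j>0$ holds $\tilde\Pb$-almost surely, so the probability above is positive for large $Y_0$. Letting $k\to\infty$ proves e) and completes the proof for Theorem~\ref{th_1}.

\subsubsection{Remark}
Since $\Lambda>1$ implies $\hat m_1>1$, the state of this open-loop stable plant diverges if $D_k=1$ for all $k$. Thus, for every $p\in(0,1)$, convergence with probability one in \cite{PSH} cannot be strengthened to convergence for all realizations.

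\section{Example}
The extremal plants above have long horizons and many states. An infinite variance, however, already occurs for the unconstrained scalar plant
\begin{align*}
x_{k+1}=5.1x_k+u_k,\qquad Q=24.5,\quad R=1,\quad N=2,
\end{align*}
with $P=50$, $L=5$ and $W=51$. The network is that of Theorem~\ref{th_1}\,e) with $p=0.04$.

Let $z_k$ be the error that occurs if $D_k=1$, so that $z_0=5x_0$, and let $z_k+v$ be the error if $D_k=0$. The MPC sets the mean of the following error to zero and minimizes $pz_k^2+q(z_k+v)^2+pqL^2v^2$. This gives $v=-z_k/2$ and
\begin{align*}
z_{k+1}=2.4z_k\quad\text{if }D_k=1,\qquad z_{k+1}=-0.1z_k\quad\text{if }D_k=0.
\end{align*}
Hence $\E\{z_k^2\}=0.24^kz_0^2$ and $\E\{J\}\approx520x_0^2$, compared with $J_B=1325x_0^2$. On the other hand, $J\ge z_k^2$ and $\E\{z_k^4\}\ge1.32^kz_0^4$, so $\E\{J^2\}=\infty$ for $x_0\ne0$. The stochastic MPC saves about $60\,\%$ of the cost on average, but it replaces a deterministic cost with one of infinite variance.

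\section{Conclusion and Further Work}
Under the assumptions of Section~\ref{sec_loop}, the MPC of \cite{PSH} improves on the buffered cost not only in the mean but also in a higher moment, with an exponent that depends only on the network. If the delay chain is irreducible and satisfies \eqref{eq_grow}, this exponent is at most $3/2$, so no plant-independent bound on the variance of the cost exists.

The exact critical exponent of a general Markov chain remains open. This includes i.i.d.\ delays with two values if $p\ne1/2$ and acknowledgments can take more than one step. It would also be useful to determine the critical exponent when the horizon or the state dimension is fixed, and to quantify how much expected performance has to be given up to obtain lighter tails.

\appendix
\section{}\label{app_ineq}
\begin{proof}[Proof of Lemma~\ref{le_mult}]
For each ratio $t=m_1/m_0>1$, there is exactly one multiplier, given by $m_0=(q+pt)/(q+pt^2)$. It satisfies $m_0<1<m_1$, and $m\to1$ as $t\to1$. Let $\Delta=m_1-m_0$ and $\varsigma=\E\{(m-1)^2\}$. The condition $\E\{m^2\}=\E\{m\}$ gives $\varsigma=1-\E\{m\}>0$ and $\varsigma=pq\Delta^2+\varsigma^2$. In particular, $\E\{m^2\}<1$ and $g(p)\ge1$.

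$(i)$ As $t\to1$, Taylor expansion gives $\E\{m^r\}=1+\frac12r(r-3)\varsigma+o(\varsigma)$, which exceeds one for $r>3$. By \eqref{eq_cubic},
\begin{align*}
\E\{m^3\}-1=\E\{(m-1)^3\}=pq(q-p)\Delta^3-3pq\Delta^2\varsigma-\varsigma^3.
\end{align*}
This is negative for $p\ge1/2$. For $p<1/2$, it is positive as $t\to1$, because $\varsigma=O(\Delta^2)$.

$(ii)$ If $X_1>X_0>0$, then $m=X\,\E\{X\}/\E\{X^2\}$ is a multiplier and $X\le\rho m$. Hence $\E\{X^{2g(p)}\}\le(\E\{X^2\}/\E\{X\})^{2g(p)}\le\rho^{2g(p)}$. The first inequality extends by continuity to all remaining cases with $X_1>0$, and $X=0$ is trivial.

$(iii)$ By the definition of $\alpha$, $m=1+\Delta(\ell-\alpha)$ with $\alpha\in(0,1)$. The condition $\E\{m(m-1)\}=0$ then reads $\alpha-p=\Delta\,\E\{(\ell-\alpha)^2\}$, which gives all claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le_var}]
Normalize $\E\{X\}=1$, so that $X\le1/\phi$. Taylor's theorem gives $\E\{X^r\}\le1+\frac r2(r-1)\phi^{2-r}\Var X$. Since $(r-1)\phi^{2-r}\le(e/\phi)^{r-2}\le1+\lambda$, Bernoulli's inequality bounds this by $(1+(1+\lambda)\Var X)^{r/2}=(\E\{X^2\}+\lambda\Var X)^{r/2}$.
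\end{proof}

\section{}\label{app_real}
\begin{proof}[Proof of Lemma~\ref{le_real}]
Let $P_1\succ0$ solve $P_1-(A-BL)^TP_1(A-BL)=I$ and let $P_0=\delta P_1$. Written in the variables $x$ and $e=u+Lx$, the quadratic form
\begin{align*}
G(x,u)=e^TWe+x^TP_0x-(Ax+Bu)^TP_0(Ax+Bu)
\end{align*}
has the diagonal blocks $\delta I$ and $W-O(\delta)$ and off-diagonal blocks of order $\delta$. Choose $\delta$ so small that $G$ is positive definite and $x_0^TP_0x_0\le\epsilon$. Choose $\varrho>0$ such that $G_\varrho(x,u)=G(x,u)-\varrho x^Tx-\varrho u^Tu$ is positive definite as well.

The stage cost $G_\varrho(x_{k-1},u_{k-1})+\varrho x_k^Tx_k+\varrho u_k^Tu_k$ defines $Q\succ0$ on the extended state and $R=\varrho I$. With $V_k=G_\varrho(x_{k-1},u_{k-1})+x_k^TP_0x_k$, the stage cost plus $V_{k+1}-V_k$ equals $e_k^TWe_k$. Hence $V_k$ is the stabilizing solution of the Riccati equation, with gain $L$ and weight $W$, and $V_0\le\epsilon$. The extension changes neither the $T_l$ nor the nilpotence of $A$ and $A-BL$.
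\end{proof}

\end{document}
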